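# Instance-Optimal Communication for Lipschitz Bandits with Batched Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many batches a Lipschitz bandit algorithm needs on each reward function. The target is a regret bound that may depend monotonically on the whole sequence of zooming numbers. We give an algorithm, Landscape BLiN (L-BLiN), whose number of batches is at most a constant times an explicit harmonic sum over scales. Every policy that meets the target needs as many batches, up to a constant factor, on *every* $\frac12$-Lipschitz reward function. Allowing polylogarithmic slack in the regret and the zooming numbers, we also find the exact number of batches. It follows that every $B$-batch policy is dominated, up to this slack, by a $B$-batch L-BLiN. As an application, matching the sequential zooming bound on all instances takes $\Theta(\log T/\log\log T)$ batches, although $\Theta(\log\log T)$ suffice for the zooming-dimension rate. For every $B$, we compute the exponent of the loss incurred with $B$ batches.

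## 1 Introduction

A bandit algorithm improves its decisions by reacting to feedback. In clinical trials and field experiments each reaction is expensive, so the rewards are collected in a few batches. For Lipschitz rewards, Feng, Huang and Wang [1] introduced Batched Lipschitz Narrowing (BLiN). It attains regret $\widetilde{\mathcal O}(T^{(d_z+1)/(d_z+2)})$ with $\mathcal O(\log\log T)$ batches, where $d_z$ is the zooming dimension. They also showed that this order is necessary in the worst case. Feng [2] recently removed the need to know $d_z$.

These results summarize a reward function by its dimension, whereas sequential algorithms exploit its zooming numbers at every scale [3, 4]. This leaves two questions. Which regret bounds, as functions of the whole landscape, can be attained with $B$ batches? How many batches are needed on the reward function that the player actually faces? We answer both.

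- One algorithm, L-BLiN, uses the optimal order of batches on each reward function (Theorem 1).
- The exact number of batches is given by a one-line recursion (Theorem 2). For a policy tailored to one reward function, it is given by an interval packing number (Theorem 3).
- Uniform play with elimination loses nothing: it can replace any policy without adding a batch (Corollary 1).
- Instance-optimal regret needs exponentially more communication than the dimension rate (Corollaries 2 and 3).

**Table 1.** Comparison with earlier batched algorithms. $Z$ and $H_\Phi$ are defined below.

| algorithm | regret, up to logarithms | batches | optimality of the batch count |
|---|---|---|---|
| A-BLiN [1] | dimension rate, $d_z$ known | $\mathcal O(\log\log T)$ | worst case |
| CA-BLiN [2] | dimension rate, $d_z$ unknown | $\mathcal O(\log\log T)$ | worst case |
| D-BLiN [1] | zooming bound $Z$ | $\mathcal O(\log T)$ | none |
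| L-BLiN | any stable guarantee $\Phi$ | $\mathcal O(1+H_\Phi)$ | each instance |

### 1.1 Settings & Preliminaries

The arm set is $\mathcal A=[0,1]^d$ with the sup norm, and the mean reward $\mu$ is $1$-Lipschitz. Pulling $x_t$ gives $y_t=\mu(x_t)+\epsilon_t$, with independent $\mathcal N(0,1)$ noise. We write
$$\mu^*=\max\mu,\qquad \Delta(x)=\mu^*-\mu(x),\qquad S(r)=\{\Delta\le r\},\qquad R(T)=\sum_{t\le T}\Delta(x_t).$$
A *level-$k$ cube* is a closed dyadic cube of edge $2^{-k}$.

Logarithms are in base 2, $K=\lceil\log T\rceil$ and $D=d+2$. We fix $d$ and assume that $T$ exceeds a threshold depending on $d$, so that constants can be absorbed into $K$. Implicit constants depend only on $d$, and on the exponent $a$ where it appears.

#### 1.1.1 Landscapes

**Definition 1.** A *landscape* is a sequence $1=v_0\ge v_1\ge\dots\ge v_K$ with $v_k\ge2^{-kd}$. We put $v_k=1$ for $k<0$, and $N_k=2^{kd}v_k$. The landscape of $\mu$ is $v(\mu)_k=\operatorname{vol}S(2^{-k})$.

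The numbers $N_k$ agree with the zooming numbers of [1] up to constant factors and a constant shift of scale. Landscapes are ordered coordinatewise. We use two operations:
$$v^{[k]}_j=\begin{cases}v_j,&j\le k,\\2^{-jd},&j>k,\end{cases}\qquad\qquad v^+_j=\min\{1,K^4v_{j-3}\}.$$
The truncation $v^{[k]}$ is the easiest landscape that agrees with $v$ down to level $k$. The inflation $v^+$ is a slightly harder landscape than $v$. We write $v\approx w$ if $v\le w^+$ and $w\le v^+$.

#### 1.1.2 Regret Guarantees

The *zooming bound* is
$$Z(v)=\max_{0\le k\le K}\min\{N_k2^k,\;T2^{-k}\}.$$
The analyses in [1, 4] give regret $\widetilde{\mathcal O}(Z(v(\mu)))$ when batches are not limited. The definitions give
$$Z(v)\ge\sqrt T/2,\qquad Z(v^+)\le 2^{3(d+1)}K^4Z(v)\le K^5Z(v).\tag{1}$$

**Definition 2.** A *guarantee* is a nondecreasing real function $\Phi$ on landscapes with $\Phi\ge KZ$. For a constant $a$, it is *$a$-stable* if $\Phi(v^+)\le K^a\Phi(v)$ for all $v$. The *regret profile* of a policy $\pi$ is
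$$W_\pi(v)=\sup\{\mathbb E_\mu R(T):\ v(\mu)\le v^+\}.$$

The condition $\Phi\ge KZ$ excludes no policy, because Lemma 5 shows that $K^8W_\pi$ is always a guarantee.

### 1.2 Batched feedback pattern and our results

A policy chooses a grid $0=t_0<t_1<\dots<t_B=T$. At time $t_m$ it sees the first $t_m$ rewards, and then selects $t_{m+1}$ and all arms of the next batch. It may randomize, and $B$ may depend on the data. We set $t_m=T$ for $m>B$.

Fix a guarantee $\Phi$ and a landscape $v$, and let
$$\alpha_k=N_k4^k,\qquad \beta_k=2^k\,\Phi(v^{[k]}),\qquad g_k=\log(\beta_k/\alpha_k).$$
Informally, resolving level $k$ takes $\alpha_k$ pulls. Until then the landscape might still be $v^{[k]}$, so no batch can be longer than $\beta_k$.

Call level $k$ *open* if $\beta_k<T$. Since $\beta_{k+1}\ge2\beta_k$, the open levels form an initial segment of $\{0,\dots,K-1\}$. At an open level we have $K\min\{N_k2^k,T2^{-k}\}\le\Phi(v^{[k]})<T2^{-k}$. Hence
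$$\log K\le g_k\le K\qquad\text{for open }k.\tag{2}$$

**Definition 3.**

1. $H_\Phi(v)=\sum_{k\text{ open}}1/g_k$.
2. Let $k_0=0$. While $k_m$ is open, let $k_{m+1}=\min\{K,\,k_m+\lfloor g_{k_m}/D\rfloor\}$. If $k_M$ is the first term that is not open, then $B_\Phi(v)=M+1$.
3. $B^\circ_\Phi(v)$ is one plus the largest number of pairwise disjoint intervals $I_k=[\alpha_k,\beta_k]$ with $k$ open.

Our first theorem identifies the communication needed on each instance.

**Theorem 1.** *Let $\Phi$ be an $a$-stable guarantee.*

1. *On every $1$-Lipschitz $\mu$, L-BLiN has $\mathbb E R(T)\le K^{2a+8}\Phi(v(\mu))$. With probability at least $1-2T^{-3}$, it uses $\mathcal O(1+H_\Phi(v(\mu)))$ batches.*
2. *Suppose a policy has $\mathbb E_{\mu'}R(T)\le K^a\Phi(v(\mu'))$ for all $1$-Lipschitz $\mu'$. Then on every $\frac12$-Lipschitz $\mu$, it uses $\Omega(1+H_\Phi(v(\mu)))$ batches with probability $1-\mathcal O(1/K)$.*

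The next two theorems need no stability. Their slack is entirely in the regret and the landscape, and the upper and lower batch counts are equal.

**Theorem 2.** *Let $\Phi$ be a guarantee and $v$ a landscape.*

1. *L-BLiN, which is not given $v$, satisfies*
$$\mathbb E_\mu R(T)\le K^8\,\Phi(v(\mu)^{++})\quad\text{for every $1$-Lipschitz }\mu.\tag{3}$$
*If $v(\mu)\approx v$, it uses at most $B_\Phi(v)$ batches with probability at least $1-2T^{-3}$.*
2. *There is a random $\frac12$-Lipschitz $\mu$, whose law depends only on $v$, with the following property. For any policy with $K^8W_\pi\le\Phi$, with probability $1-\mathcal O(1/K)$ we have $v(\mu)\approx v$ and the policy uses at least $B_\Phi(v)$ batches.*

**Theorem 3.** *Let $\Phi$ be a guarantee, let $\mu_0$ be $\frac12$-Lipschitz, and let $v=v(\mu_0)$.*

1. *Some policy satisfies (3) and uses at most $B^\circ_\Phi(v)$ batches on $\mu_0$, with probability at least $1-2T^{-3}$.*
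2. *Any policy with $K^8W_\pi\le\Phi$ uses at least $B^\circ_\Phi(v)$ batches on $\mu_0$, with probability $1-\mathcal O(1/K)$.*

Theorem 2 implies that the L-BLiN policies form a complete class, up to the slack.

**Corollary 1.** *For every policy $\pi$ with at most $B$ batches, there is an L-BLiN policy $\pi'$ with at most $B$ batches such that $W_{\pi'}(v)\le K^{16}W_\pi(v^{+++})$ for all $v$.*

Taking $\Phi$ proportional to $Z$ gives the cost of competing with sequential zooming.

**Corollary 2.** *Suppose a policy has $\mathbb E_\mu R(T)\le K^aZ(v(\mu))$ for all $1$-Lipschitz $\mu$. On every $\frac12$-Lipschitz $\mu$, with probability $1-\mathcal O(1/K)$, it uses*
$$\Omega\left(\log\log T+\frac{\log\big(Z(v(\mu))/\sqrt T\big)}{\log\log T}\right)$$
*batches. Conversely, L-BLiN attains regret $\widetilde{\mathcal O}(Z(v(\mu)))$ with $\mathcal O(\log T/\log\log T)$ batches.*

For example, $\mu(x)=-\frac14\|x-x^*\|^2$ has $Z\asymp T^{(d+2)/(d+4)}$. This single function forces $\Omega(\log T/\log\log T)$ batches on every such policy.

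**Corollary 3.** *Let $\rho_B=\inf_\pi\sup_\mu\mathbb E_\mu R(T)/Z(v(\mu))$, where $\pi$ ranges over policies with at most $B$ batches. For every $B\ge1$,*
$$K^{-13}T^{\psi_B}\le\rho_B\le K^{19}T^{\psi_B},$$
*where*
$$\psi_B=\frac12\min_{0\le j<B}\frac{1-s_j}{1+s_j+\frac{B-1-j}{d+2}},\qquad s_j=\sum_{i=1}^j(d+2)^{-i}.$$

As $B\to\infty$, we have $\psi_B\sim\frac{d(d+2)}{2(d+1)B}$. So every policy with $\mathcal O(\log\log T)$ batches loses a factor $T^{\Omega(1/\log\log T)}$ on some instance.

**Remark 1 (The two constants in [1]).** Fix $z\in[0,d]$, and consider the dimension-based guarantee
$$\Phi(v)=KT^{\frac{z+1}{z+2}}\max_kN_k2^{-kz}.$$
On the landscape $N_k=2^{kz}$ we get $g_k=\log K+(z+1)(\frac{\log T}{z+2}-k)$. Thus $H_\Phi$ is a harmonic series, of order $\log\log T$.

The levels $k_m$ follow the ACE recursion of [1]. Each step multiplies $g$ by $\frac{d+1-z}{d+2}$, up to an additive constant. Passing to the next disjoint interval multiplies $g$ by $\frac1{z+2}$ instead. A level is open exactly when $g>(z+2)\log K$. Therefore
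$$B_\Phi\sim\frac{\log\log T}{\log\frac{d+2}{d+1-z}},\qquad B^\circ_\Phi\sim\frac{\log\log T}{\log(z+2)}.$$
These are the constants in the upper and the lower bound of [1]. The first is sharp when the reward function is unknown, and the second when it has been guessed correctly. In particular, the gap between the constants in Theorem 1 must grow with $d$.

### 1.3 Related Works

Zooming bounds are due to Kleinberg, Slivkins and Upfal [3], Slivkins [4] and Bubeck et al. [5]. Potfer and Perchet [6] study instance-dependent regret for Lipschitz bandits with immediate feedback. Our Lemma 5 is a version of the known sequential lower bounds, included for completeness.

The closest works are [1] and [2]. We take uniform play and elimination from [1]. Choosing the next scale from the size of the surviving set is the idea of [2]. The new ingredient in our algorithm is a regret budget certified by the data. Lyu and Huang [7] study minimax regret under joint memory and batch constraints. The batch lower bounds in these works concern the worst case over a class.

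For finitely many arms, Perchet et al. [8] and Gao et al. [9] showed that gap-dependent regret needs many more batches than minimax regret. Instance-dependent batch counts for pure exploration appear in [10, 11]. Jiang and Ma [12] compute the price of an unknown margin in batched contextual bandits. That price disappears after order $\log\log T$ batches, unlike the one in Corollary 3.

Lower bounds that hide a new structure in each round appear in [13, 14]. Our random instance is built from Mandelbrot's fractal percolation [15], and we analyze it by the size-biasing method of Lyons, Pemantle and Peres [16].

Section 2 describes L-BLiN, and Section 3 proves the upper bounds. Section 4 proves the lower bounds. Section 5 derives Theorem 1 and the corollaries.

## 2 Algorithm

The player would like to spend regret $\Phi(v(\mu))$ in each batch, but does not know $v(\mu)$. L-BLiN spends the budget of the easiest landscape consistent with what it has measured. Let $n_j=32K4^j$.

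**Algorithm 1: Landscape BLiN (L-BLiN).** The input is $T$ and $\Phi$. Start with $h=0$ and $A_0=\mathcal A$, and repeat the following steps.

1. **Budget.** Let $u_j=\max\{\operatorname{vol}A_j,2^{-jd}\}$ for $j\le h$, and $u_j=2^{-jd}$ for $j>h$. Put $P=K^6\Phi(u^+)$.
2. **Cleanup.** If at most $2^hP$ steps remain, spend them on arbitrary arms of $A_h$ and stop.
3. **Scale.** Let $h'\le K$ be the largest level with $\operatorname{vol}(A_h)\,2^{h'd}n_{h'}\le2^hP$.
4. **Uniform play.** In one batch, pull the center of each level-$h'$ cube $C\subset A_h$ exactly $n_{h'}$ times. Let $\widehat\mu(C)$ be the average reward, and let $\widehat\Delta(C)=\max_{C'}\widehat\mu(C')-\widehat\mu(C)$.
5. **Elimination.** For $h<j\le h'$, let $A_j$ be the union of the cubes with $\widehat\Delta(C)\le3\cdot2^{-j}$. Set $h=h'$.

If a hard limit $B$ is imposed, the $B$-th batch is forced to be the cleanup.

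Each pass increases $h$. Indeed, if step 3 is reached, then $h$ is open for the landscape $u=u^{[h]}$. So $h<K$, and (2) gives $\operatorname{vol}(A_h)2^{hD}\le2^h\Phi(u)$. Hence level $h+1$ is feasible. The batch also fits in the remaining time, by step 2.

## 3 Regret Analysis of L-BLiN

We first show that the sets $A_j$ approximate the level sets, including at the levels that a batch skips.

**Lemma 1.** *With probability at least $1-2T^{-3}$, every computed set satisfies $S(2^{-j})\subset A_j\subset S(2^{3-j})$.*

*Proof.* Each cube is selected before its rewards are drawn. For a level-$i$ cube, the average noise exceeds $2^{-i-1}$ in absolute value with probability at most $2e^{-4K}\le2T^{-4}$. At most $T$ cubes are sampled. So with the stated probability, $|\widehat\mu(C)-\mu(x)|\le2^{-i}$ for every sampled level-$i$ cube $C$ and all $x\in C$.

On this event we use induction, starting from $A_0=\mathcal A$. The set $A_h$ contains an optimal arm. Hence $|\widehat\Delta(C)-\Delta(x)|\le2\cdot2^{-h'}\le2\cdot2^{-j}$ for $x\in C$ and $h<j\le h'$. Since $S(2^{-j})\subset A_h$, it follows that $S(2^{-j})\subset A_j\subset S(5\cdot2^{-j})$. ∎

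*Proof of Theorem 2(1).* We work on the event of Lemma 1, whose complement adds at most $1$ to the expected regret. On this event,
$$v(\mu)^{[h]}\le u\le v(\mu)^+.\tag{4}$$
A batch that starts at level $h$ has at most $2^hP$ pulls, each with gap at most $2^{3-h}$. Its regret is at most $8K^6\Phi(v(\mu)^{++})$. There are at most $K+1$ batches, which proves (3).

Now suppose $v(\mu)\approx v$. By (4) and $v\le v(\mu)^+$, we have $v^{[k]}\le u^+$ for $k\le h$. Therefore
$$2^hP\ge K^6\beta_k\qquad\text{for all }k\le h.\tag{5}$$
Let $h_m$ be the level after $m$ batches, none of which is the cleanup. We claim that $k_m$ is defined, that $h_m\ge k_m$, and that $\operatorname{vol}A_{h_m}\le K^4v_{k_m}$ whenever $h_m<K$. This holds for $m=0$.

Suppose it holds for $m$ and batch $m+1$ is not the cleanup. Then $h_m<K$, and $k_m$ is open by (5). Definition 3 gives $v_{k_m}2^{k_{m+1}D}\le\beta_{k_m}$. So the cost in step 3 of the level $\min\{K,k_{m+1}+6\}$ is at most
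$$32K^5\,2^{6D}\,v_{k_m}2^{k_{m+1}D}\le K^6\beta_{k_m}\le2^{h_m}P.$$
Hence $h_{m+1}\ge\min\{K,k_{m+1}+6\}$. If $h_{m+1}<K$, then Lemma 1 and $v(\mu)\le v^+$ give
$$\operatorname{vol}A_{h_{m+1}}\le K^4v_{h_{m+1}-6}\le K^4v_{k_{m+1}}.$$
This proves the claim. Since $k_M$ is not open, (5) forces the cleanup by batch $M+1$. ∎

A policy that has a guess $\mu_0$ can collect, in a single batch, the samples it expects to need at several levels.

*Proof of Theorem 3(1).* We keep steps 1 and 2 and replace the others. Let $\mathcal C_j$ consist of the level-$j$ cubes in $A_h$ on which the gap of $\mu_0$ is at most $2^{4-j}$ everywhere. Take the largest $h'\le K$ with
$$\sum_{j=h+1}^{h'}|\mathcal C_j|\,n_j\le2^hP.$$
As before, $h'>h$. In one batch, pull the center of each cube of $\mathcal C_j$ exactly $n_j$ times, for all $h<j\le h'$. An empty batch is skipped.

Then process $j=h+1,\dots,h'$ in order. If all level-$j$ cubes in $A_{j-1}$ were sampled, compute $A_j$ from those cubes as in steps 4 and 5. Otherwise, switch permanently to Algorithm 1 at level $j-1$.

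The proofs of Lemma 1 and of (3)–(5) still apply, with at most $K+2$ batches. Suppose that $\mu=\mu_0$ and the event of Lemma 1 holds. Then $A_{j-1}\subset S(2^{4-j})$, so no switch occurs.

Let the batches before the cleanup start at levels $h_0<\dots<h_{n-1}$. These levels are open by (5). For $1\le m<n$, the maximality of $h_m<K$ and the bound $|\mathcal C_j|\le v_{j-4}2^{jd}$ give
$$\sum_{j=h_{m-1}+1}^{h_m+1}32K\,v_{j-4}2^{jD}>K^6\beta_{h_{m-1}}.$$
The sum has at most $K$ terms. If $j$ indexes the largest one, then $\kappa_m=\max\{j-4,0\}$ satisfies $\kappa_m\le h_m$ and $\alpha_{\kappa_m}>\beta_{h_{m-1}}$. With $\kappa_0=0$, the levels $\kappa_0,\dots,\kappa_{n-1}$ are open and their intervals are disjoint. Thus $n+1\le B_\Phi^\circ(v)$. ∎

## 4 Lower Bounds

Both lower bounds rest on one fact. A policy cannot commit to a long batch while some near-optimal cube is poorly sampled, because that cube might hide a sharp peak. Section 4.1 makes this precise. Section 4.2 applies it to a fixed reward function, and Section 4.3 to a random one.

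### 4.1 Hidden Peaks

Let $\mathcal G_t$ be generated by the policy's random seed and $y_1,\dots,y_t$. Each $t_m$ is a stopping time. The point $t_{m+1}$ and all arms up to time $t_{m+1}$ are $\mathcal G_{t_m}$-measurable.

**Lemma 2.** *Suppose $|\mu-\mu'|\le\delta$ everywhere and $\mu=\mu'$ outside a set $J$. Let $\sigma\le T$ be a stopping time. Let $E\in\mathcal G_\sigma$ be an event on which at most $n$ of the first $\sigma$ pulls lie in $J$. Then $|\mathbb P_\mu(E)-\mathbb P_{\mu'}(E)|\le\delta\sqrt n/2$.*

*Proof.* Stop at time $\sigma$, or just before the number of pulls in $J$ exceeds $n$, whichever comes first. This is a stopping time $\sigma'$, because $x_{t+1}$ is $\mathcal G_t$-measurable. Since $\sigma'=\sigma$ on $E$, we have $E\in\mathcal G_{\sigma'}$. By the chain rule, the KL divergence of the two laws on $\mathcal G_{\sigma'}$ is at most $n\delta^2/2$. Pinsker's inequality gives the result. ∎

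For a level-$k$ cube $Q$, let $\overline Q=\{y:\operatorname{dist}(y,Q)<5\cdot2^{-k}\}$. Each point lies in $\overline Q$ for at most $11^d$ level-$k$ cubes $Q$.

**Lemma 3.** *Let $\mu$ be $\frac12$-Lipschitz, let $r=2^{-k}$, and let $Q$ be a level-$k$ cube that meets $S(r)$. Suppose a policy has expected regret at most $R$ on every $1$-Lipschitz $\mu'$ with $v(\mu')\le(1+2^d)\,v(\mu)^{[k]}$.*

*Let $\sigma\le T$ be a stopping time and $\tau\le T$ a positive integer. Let $E\in\mathcal G_\sigma$ satisfy two conditions:*

- *on $E$, at most $n$ of the first $\sigma$ pulls lie in $\overline Q$;*
- *$\mathbf 1_Ex_t$ is $\mathcal G_\sigma$-measurable for every $t\le\tau$.*

*Then*
$$\mathbb P_\mu(E)\le3r\sqrt n+\frac{4R}{r\tau}.$$

*Proof.* Let $z_1,z_2$ be opposite corners of $Q$, and define the $1$-Lipschitz functions
$$\mu_i(y)=\max\{\mu(y),\ \mu^*+r-\|y-z_i\|\}.$$
We have $\Delta(y)\le\frac32r+\frac12\|y-z_i\|$. Hence $0\le\mu_i-\mu\le3r$, and $\mu_i=\mu$ outside $\overline Q$.

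The gap function of $\mu_i$ is $\Delta_i(y)=\min\{\Delta(y)+r,\|y-z_i\|\}$. Its sublevel set at height $2^{-j}$ lies in the union of $S(2^{-j})$ and a ball of radius $2^{-j}$. For $j>k$ it lies in the ball alone. So $v(\mu_i)\le(1+2^d)v(\mu)^{[k]}$, and the expected regret on $\mu_i$ is at most $R$.

Since $\|z_1-z_2\|=r$, we have $\Delta_1+\Delta_2\ge r$. Thus $E=E_1\cup E_2$, where
$$E_i=E\cap\Big\{\sum_{t\le\tau}\Delta_i(x_t)\ge r\tau/2\Big\}\in\mathcal G_\sigma.$$
Markov's inequality gives $\mathbb P_{\mu_i}(E_i)\le2R/(r\tau)$. We apply Lemma 2 to each $E_i$ and add the two bounds. ∎

For an open level $k$, we will use the parameters
$$n=K^{-4}4^k,\qquad \tau=\tau_k:=\lceil K^{-6}\beta_k\rceil\le T,\qquad R=K^{-8}\Phi(v^{[k]}).\tag{6}$$
With these values, Lemma 3 gives $\mathbb P_\mu(E)\le7K^{-2}$.

### 4.2 The Lower Bound on a Fixed Reward Function

*Proof of Theorem 3(2).* Fix an open level $k$, and let $\sigma=\lfloor K^{-6}\alpha_k\rfloor<\tau_k$. At least $N_k$ level-$k$ cubes meet $S(2^{-k})$. For one of them, say $Q$, the expected number of the first $\sigma$ pulls that lie in $\overline Q$ is at most
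$$11^d\sigma/N_k\le11^dK^{-6}4^k.$$
This number therefore exceeds $K^{-4}4^k$ with probability at most $11^dK^{-2}$.

Let $E$ be the event that it does not, and that the grid has no point in $(\sigma,\tau_k)$. The batch containing time $\sigma+1$ is chosen by time $\sigma$. Hence $E\in\mathcal G_\sigma$, and on $E$ the first $\tau_k$ arms are determined at time $\sigma$.

Every $\mu'$ in the hypothesis of Lemma 3 has $v(\mu')\le(v^{[k]})^+$, so its expected regret is at most $W_\pi(v^{[k]})$. Thus (6) applies, and $\mathbb P_{\mu_0}(E)\le7K^{-2}$.

So with probability $1-\mathcal O(K^{-2})$, some grid point $t_m<T$ has $K^6t_m\in I_k$. We take a union bound over the open levels. Disjoint intervals need distinct grid points, and the final point $T$ adds one more. ∎

### 4.3 The Lower Bound on a Random Reward Function

We first turn nested sets into reward functions. For closed sets $\mathcal A=U_0\supset\dots\supset U_K$, let
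$$\mu_U(x)=-\frac12\max_{0\le j\le K}\min\{\operatorname{dist}(x,U_j),2^{-j}\},\tag{7}$$
where $\operatorname{dist}(x,\varnothing)=\infty$. This function is $\frac12$-Lipschitz. We put $U_j=\mathcal A$ for $j<0$.

**Lemma 4.** *Suppose $U_K\neq\varnothing$, and each $U_j$ is either a union of level-$j$ cubes or a single cube of edge at least $2^{-j}$. Then $\mu_U$ satisfies $U_j\subset S(2^{-j})$ and*
$$\operatorname{vol}U_j\le v(\mu_U)_j\le2^d\operatorname{vol}U_{j-2}.$$

*Proof.* The maximum of $\mu_U$ is $0$. On $U_j$, only the terms of (7) with index larger than $j$ can be nonzero, which gives the inclusion. If $j\ge2$ and $\Delta(x)\le2^{-j}$, then the term with index $j-2$ gives $\operatorname{dist}(x,U_{j-2})\le2^{1-j}$. Enlarging the cubes of $U_{j-2}$ by this distance at most doubles their edges. For $j<2$ the upper bound is trivial. ∎

**Lemma 5.** *Every policy satisfies $W_\pi\gtrsim Z$. In particular, $K^8W_\pi$ is a guarantee.*

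*Proof.* Given $v$, take $U_j=[0,v_j^{1/d}]^d$ and $\mu=\mu_U$. Let $k$ attain the maximum in $Z(v)$, and put
$$\sigma=\tau=\lfloor10^{-3}11^{-d}\min\{\alpha_k,T\}\rfloor,\qquad n=4^k/100.$$
By (1), $\tau\gtrsim2^kZ(v)$. As in Section 4.2, there is a level-$k$ cube $Q$ meeting $S(2^{-k})$ such that, with probability at least $0.9$, at most $n$ of the first $\tau$ pulls lie in $\overline Q$.

By Lemma 4, we may apply Lemma 3 with $R=W_\pi(v)$. It gives $0.9\le0.3+4\cdot2^kW_\pi(v)/\tau$, so $W_\pi(v)\gtrsim Z(v)$. Finally, $W_\pi$ is nondecreasing by definition. ∎

*Proof of Theorem 2(2).*

**Construction.** For $1\le j\le K$, mark each level-$j$ cube independently with probability $v_j/v_{j-1}$. Call this marking $\xi$. For any marking, let $U_j$ be the union of the marked level-$j$ cubes whose ancestors at levels $1,\dots,j-1$ are also marked.

Let $X$ be uniform on $\mathcal A$ and independent of $\xi$. Let $Q_j$ be the level-$j$ cube containing $X$, which is almost surely unique. We obtain $\xi^{(k)}$ from $\xi$ by also marking $Q_1,\dots,Q_k$. Let $\mu^{(k)}$ be the function (7) of this marking. Let $\mathbb P^{(k)}$ be the joint law of $X$, $\xi$ and a run of the policy on $\mu^{(k)}$. The hard instance is $\mu=\mu^{(K)}$, and we write $\mathbb P=\mathbb P^{(K)}$.

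The construction has two properties.

- **(a)** The functions $\mu$ and $\mu^{(k)}$ agree outside $\overline{Q_k}$ and differ by at most $2^{-k}$. Indeed, their sets $U_j$ differ only for $j>k$, and only inside $Q_k$.
- **(b)** The law of $(X,\xi^{(k)})$ has density $\mathbf 1\{X\in U_k\}/v_k$ with respect to the law of $(X,\xi)$. Indeed, given $X$, the marking $\xi^{(k)}$ has the law of $\xi$ conditioned on $X\in U_k$, and this event has probability $v_k$.

**The landscape.** Consider a level-$j$ cube whose last common ancestor with $Q_j$ has level $i\le j$. Under $\xi^{(K)}$, it belongs to $U_j$ with probability $v_j/v_i$. Therefore
$$\mathbb E\operatorname{vol}U_j\le\sum_{i=0}^j2^{-id}\,\frac{v_j}{v_i}\le(K+1)v_j.$$
The set $U_j$ is the same for $\xi^{(K)}$ and $\xi^{(j)}$. Integrating over $X$ in (b) then gives $\mathbb P(\operatorname{vol}U_j<K^{-2}v_j)\le K^{-2}$. By Markov's inequality and a union bound, the event
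$$G=\{K^{-2}v_j\le\operatorname{vol}U_j\le K^3v_j\ \text{ for all }j\}$$
has probability $1-\mathcal O(1/K)$.

On $G$, Lemma 4 gives $v(\mu)\approx v$. It also shows that every landscape below $(1+2^d)v(\mu)^{[k]}$ is below $(v^{[k]})^+$. So Lemma 3 applies on $G$, with $Q=Q_k$ and the parameters (6).

**Induction over batches.** Let $k_0,\dots,k_{M-1}$ be the open terms of the recursion. For $m<M$, let $E_m$ be the event that at most $K^{-4}4^{k_m}$ of the first $t_m$ pulls lie in $\overline{Q_{k_m}}$. The event $E_0$ always holds.

We first show that $E_m$ forces the next batch to be short. Condition on $(X,\xi)$ and apply Lemma 3 with $\sigma=t_m$. This gives
$$\mathbb P\big(G\cap E_m\cap\{t_{m+1}\ge\tau_{k_m}\}\big)\le7K^{-2}.\tag{8}$$

We next show that a short batch leaves the next cube poorly sampled. Suppose $m+1<M$, write $k=k_m$ and $k'=k_{m+1}$, and let
$$F_m=E_m\cap\{t_{m+1}<\tau_k\}\cap E_{m+1}^c.$$
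Given $(X,\xi)$, this event lies in $\mathcal G_{t_m}$, because batch $m+1$ is chosen at time $t_m$. Property (a) and Lemma 2 give
$$\mathbb P(F_m)\le\mathbb P^{(k)}(F_m)+K^{-2}.$$

Let $Y$ be the number of the first $\tau_k$ pulls that lie in $\overline{Q_{k'}}$. On $F_m$ we have $Y>K^{-4}4^{k'}$. Under $\mathbb P^{(0)}$ the run is independent of $X$, so $\mathbb E^{(0)}Y\le11^d\tau_k2^{-k'd}$. Property (b) gives $\mathbb E^{(k)}Y\le\mathbb E^{(0)}Y/v_k$. By Markov's inequality,
$$\mathbb P^{(k)}(F_m)\le\frac{11^dK^4\tau_k}{v_k2^{k'D}}.$$
Since $k'<K$, the recursion gives $v_k2^{(k'+1)D}>\beta_k$. Also $\tau_k\le2K^{-6}\beta_k$, by (1). Hence
$$\mathbb P(F_m)\lesssim K^{-2}.\tag{9}$$

We sum (8) and (9) over at most $K$ values of $m$. With probability $1-\mathcal O(1/K)$, the event $G$ holds, and for every $m<M$ both $E_m$ and $t_{m+1}<\tau_{k_m}\le T$ hold. In particular $t_M<T$, so the policy uses at least $M+1=B_\Phi(v)$ batches. ∎

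## 5 Instance Optimality and Its Consequences

### 5.1 The Harmonic Sum

It remains to compare the three quantities in Definition 3. They need not be comparable over a given range of scales, because $g_k$ can rise quickly. The proof charges each rise to the falls of the sequence.

**Lemma 6.** *For every guarantee and landscape,*
$$\frac{H_\Phi}{3+\ln(2D)}\le B^\circ_\Phi\le B_\Phi\le3+6D(1+\log D)H_\Phi.$$
*Moreover, $H_\Phi\le(1+c)(1+H_{K^c\Phi})$ for every $c\ge0$.*

*Proof.* The statement is trivial if no level is open. Otherwise, from $\alpha_{k+1}\le2^D\alpha_k$, $\beta_{k+1}\ge2\beta_k$, (1) and (2), we have
$$g_{k+1}\ge g_k-(D-1),\qquad g_0\ge K/2,\qquad D\le g_k\le K\ \text{ for open }k.\tag{10}$$

*First inequality.* Let $\kappa_1=0$, and let $\kappa_{i+1}$ be the first open level $k$ with $\alpha_k>\beta_{\kappa_i}$. This produces $s\le B_\Phi^\circ-1$ levels. Let $\kappa_{s+1}$ be the first level that is not open. For $i\le s$ put $\ell_i=\kappa_{i+1}-\kappa_i$ and $\gamma_i=g_{\kappa_i}$, and put $\gamma_{s+1}=K$.

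Let $k=\kappa_i+y$ with $0\le y<\ell_i$. Then $\alpha_k\le\beta_{\kappa_i}$, so $g_k\ge y$. Also $g_k\ge\gamma_i-(D-1)y$ by (10). Together these give
$$g_k\ge\max\{y,\gamma_i/D\}.$$
Using this at $y=\ell_i-1$, and then (10), we get $\max\{\ell_i,\gamma_i/D\}\le\gamma_{i+1}+D\le2\gamma_{i+1}$ for $i<s$. The same bound is immediate for $i=s$. Therefore
$$\sum_{k=\kappa_i}^{\kappa_{i+1}-1}\frac1{g_k}\le3+\ln\frac{\max\{\ell_i,\gamma_i/D\}}{\gamma_i/D}\le3+\ln(2D)+\ln\frac{\gamma_{i+1}}{\gamma_i}.$$
The last terms telescope to $\ln(K/g_0)\le\ln2$, which proves the inequality.

*Second inequality.* If $k_m\le k\le k_{m+1}$, then $\alpha_k\le v_{k_m}2^{kD}\le\beta_{k_m}\le\beta_k$. So each $I_k$ with $k$ open contains one of the $M$ points $\beta_{k_0},\dots,\beta_{k_{M-1}}$.

*Third inequality.* Consider the $M-1$ steps $k\to k'$ of the recursion in which both levels are open. Each satisfies $g_k/(2D)\le k'-k\le g_k/D$, and so $g_{k'}\ge g_k/D$ by (10).

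If $g_{k'}\le2g_k$, then (10) gives $g_j\le3g_k$ for $k<j\le k'$. These levels contribute at least $1/(6D)$ to $H_\Phi$. So the number $p$ of such steps is at most $6DH_\Phi$. Let $q$ be the number of the other steps. Multiplying the ratios $g_{k'}/g_k$ gives $2^qD^{-p}\le K/g_0\le2$. Hence $B_\Phi=p+q+2\le3+(1+\log D)p$.

*Last statement.* Replacing $\Phi$ by $K^c\Phi$ multiplies $g_k$ by at most $1+c$ at each open level, by (2). It closes at most $c\log K+1$ levels, and these contributed at most $c+1$ to $H_\Phi$. ∎

*Proof of Theorem 1.* Part 1 follows from Theorem 2(1) with $v=v(\mu)$, stability and Lemma 6. In part 2, we have $W_\pi(v)\le K^a\Phi(v^+)\le K^{2a}\Phi(v)$. We apply Theorem 3(2) to $\Phi'=K^{2a+8}\Phi$. By Lemma 6, $B^\circ_{\Phi'}\gtrsim1+H_\Phi$. ∎

### 5.2 Proofs of the Corollaries

*Proof of Corollary 1.* By Lemma 5, $\Phi=K^8W_\pi$ is a guarantee. Theorem 2(2) gives $B_\Phi(v)\le B$ for every $v$. Let $\pi'$ be L-BLiN with this guarantee and the hard limit $B$. On the event of Lemma 1 the limit changes nothing, so (3) still holds. Taking the supremum over $v(\mu)\le v^+$ gives the claim. ∎

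*Proof of Corollary 2.* Take $\Phi=KZ$, which is stable by (1). By (2), $H_\Phi\le K/\log K$, and this gives the upper bound. For the lower bound, Theorem 1 reduces the claim to an estimate of $H_\Phi$.

Write $Z_k=Z(v^{[k]})$. Then $Z_0\le\sqrt T$, and
$$Z_k=\max\big\{Z_{k-1},\min\{N_k2^k,T2^{-k}\}\big\}\le2^{d+1}Z_{k-1}.$$
If $k$ is open and $Z_k>Z_{k-1}$, then $Z_k=N_k2^k$, and so $g_k=\log K$. Let $n$ be the number of such levels, and let $k^*$ be the first level that is not open. Then
$$Z(v)\le\max\{Z_{k^*},T2^{-k^*}\}\le KZ_{k^*}\le K2^{(d+1)(n+1)}\sqrt T.$$
Consequently,
$$H_\Phi\ge\frac n{\log K}\ge\frac{\log(Z(v)/\sqrt T)}{(d+1)\log K}-1.\tag{11}$$

It remains to show that $H_\Phi\gtrsim\log K$. This follows from (11) if $Z(v)>2^{\sqrt K}\sqrt T$. Otherwise, put $L=\frac12\log T$. Every level $k<L-\sqrt K-\log K$ is then open and has $g_k\le2(L-k)$. Summing $1/g_k$ over these levels gives the claim. ∎

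*Proof of Corollary 3.* Let $L=\frac12\log T$ and $\ell=\psi_B\log T$. Define $p_0=0$ and $p_{m+1}=f(p_m)$, where
$$f(p)=p+\frac{\ell+(L-(d+1)p)_+}{D}=\max\Big\{\frac{p+\ell+L}{D},\ p+\frac\ell D\Big\}.$$
Both branches are increasing. The orbit uses the first branch for an initial stretch and the second afterwards. Thus
$$p_{B-1}=\max_{0\le j<B}\Big\{(\ell+L)s_j+\frac{(B-1-j)\ell}D\Big\}=L-\ell,$$
where the last equality is equivalent to the definition of $\psi_B$.

*Upper bound.* Take $\Phi=K2^\ell Z$ and any landscape. At an open level, $Z(v^{[k]})\ge\max\{N_k2^k,\sqrt T/2\}$ and $N_k\le2^{kd}$. So
$$g_k\ge\log K-1+\ell+(L-(d+1)k)_+.$$
Suppose that $k_0,\dots,k_{B-1}$ were all open. Then $k_{m+1}\ge f(k_m)$ for $m<B-1$, and hence $k_{B-1}\ge L-\ell$. This gives $\beta_{k_{B-1}}\ge KT/2\ge T$, a contradiction. Thus $B_\Phi\le B$ for every landscape. By (3) and (1), L-BLiN with the hard limit $B$ has ratio at most $K^{19}2^\ell$.

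*Lower bound.* Suppose a policy with at most $B$ batches has ratio $\rho$, and put $\lambda=K^{13}\rho$. By (1) and Lemma 5, $\Phi=\lambda Z$ is a guarantee with $\Phi\ge K^8W_\pi$. Consider the landscape
$$N_k=\max\big\{1,\min\{2^{kd},\sqrt T\,2^{-k}\}\big\},$$
for which $Z(v)\le\sqrt T$.

If $\lambda<2^\ell$, then every level $k\le L-\ell$ is open and has $g_k\le\ell+(L-(d+1)k)_+$. By induction, $k_m\le p_m\le L-\ell$ for all $m\le B-1$. Then $B_\Phi(v)>B$, which contradicts Theorem 2(2). Therefore $\rho\ge K^{-13}2^\ell$. ∎

## 6 Conclusion

We have characterized the trade-off between regret and batches for Lipschitz bandits on the cube, landscape by landscape. The $\log\log T$ rate of [1] is the value of a harmonic sum for one guarantee. For instance-optimal regret, the same sum reaches $\log T/\log\log T$.

The results have three limitations. They allow polylogarithmic slack, which we have not optimized. The lower bound on a fixed function uses room between its Lipschitz constant and the one known to the player. We do not treat general metric spaces.

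## References

[1] Y. Feng, Z. Huang, T. Wang. Lipschitz bandits with batched feedback. arXiv:2110.09722.

[2] Y. Feng. Dimension-adaptive batched Lipschitz narrowing without knowing the zooming dimension. arXiv:2609.05214.

[3] R. Kleinberg, A. Slivkins, E. Upfal. Bandits and experts in metric spaces. arXiv:1312.1277.

[4] A. Slivkins. Contextual bandits with similarity information. *JMLR*, 2014.

[5] S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári. X-armed bandits. *JMLR*, 2011.

[6] M. Potfer, V. Perchet. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748.

[7] Z. Lyu, Z. Huang. Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922.

[8] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

[9] Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

[10] A. Tuynman, R. Degenne. The batch complexity of bandit pure exploration. *ICML*, 2025.

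[11] T. Jin, Q. Zhang, D. Zhou. Breaking the $\log(1/\Delta_2)$ barrier: better batched best arm identification with adaptive grids. *ICLR*, 2025.

[12] R. Jiang, C. Ma. The adaptivity barrier in batched nonparametric bandits: sharp characterization of the price of unknown margin. arXiv:2511.03708.

[13] A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

[14] J. Duchi, F. Ruan, C. Yun. Minimax bounds on stochastic batched convex optimization. *COLT*, 2018.

[15] B. Mandelbrot. Intermittent turbulence in self-similar cascades. *Journal of Fluid Mechanics*, 1974.

[16] R. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 1995.
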